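# Spectral Clustering by Soft Recursive Partitioning: A Nearly Optimal Gap for Bounded Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine, up to a power of $\log\log n$, the spectral gap that can be guaranteed inside the clusters of an arbitrary bounded degree graph. Recursive partitioning by the second eigenvector cuts $\varepsilon n$ edges and guarantees a gap of order $1/\log^2 n$. For fixed $\varepsilon$ and fixed maximum degree, we obtain a gap of order $1/(\log n\,(\log\log n)^7)$. For $\varepsilon\le 1/8$, no guarantee for all bounded degree graphs can exceed order $1/\log n$. The proof gives a randomized algorithm that is polynomial in exact real arithmetic. For unbounded degrees we obtain the same gap with edge-disjoint clusters that may share vertices.

## 1 Introduction

Dividing a graph into well connected clusters is a basic step in data analysis and in the design of graph algorithms. One wants few edges between the clusters, and one wants each cluster to be an expander. There are two standard ways to measure the second requirement.

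1. Edge expansion, which asks that no cluster have a sparse cut.
2. The spectral gap, which asks that the Laplacian of each cluster have a large second eigenvalue. This is the quantity that governs random walks and spectral algorithms on the cluster.

Suppose that a small constant fraction of the edges may be cut. For the first measure the answer is known: expansion of order $1/\log n$ is always possible, and more cannot be promised. For the second measure, the classical recursion with the second eigenvector gives a gap of order $1/\log^2 n$ [12, 20]. The square comes from Cheeger's inequality, and it remains even if every cut in the recursion is an exact sparsest cut. Does the square reflect the structure of graphs, or only the way in which we partition them?

Our starting point is the work of Dasgupta, Hopcroft, Kannan and Mitra [8]. They point to the distance between the worst case guarantees for the second eigenvector and its observed performance. For planted partitions, they analyze an algorithm that treats each eigenvector split as tentative and commits only after combining many splits. We show that postponing the cut also helps in the worst case.

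We prove that every bounded degree graph has a partition with gap $1/\log^{1+o(1)} n$, and that the exponent $1$ is best possible. Our recursion splits the weight of a vertex between the two sides. The cost of such a split is linear in the eigenvalue, so Cheeger's square root is paid only once, at the end. The difficulty is to turn a weighted cluster into an induced subgraph, because thresholding the weights may destroy the gap. We first show that the weights can be kept within a range whose logarithm is polynomial in $\log\log n$. We then show that the light part of a cluster can be replaced by a few paths, at a price polynomial in that logarithm.

One consequence is that the lazy random walk on each cluster mixes in $\log^{2+o(1)} n$ steps, where the classical gap gives $O(\log^3 n)$. Our dependence on $\varepsilon$ and on the degree is polynomial, but worse than the classical one.

We also treat graphs of unbounded degree. There we get the same gap for edge-disjoint subgraphs that agree with a vertex partition on all but an $\varepsilon$ fraction of the edges. We do not obtain induced subgraphs in that case.

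## 2 Model

The input is an arbitrary simple graph $G=(V,E)$ of maximum degree at most $\Delta$, where $\Delta\ge3$. The set of edges leaving $A\subseteq V$ is $\partial A$. The Laplacian and the energy are

$$(Lf)_x=\sum_{y\sim x}(f_x-f_y),\qquad \mathcal E(f)=\sum_{xy\in E}(f_x-f_y)^2 .$$

For $S\subseteq V$, we write $L_S$ and $\mathcal E_S$ for these objects in $G[S]$. For edge weights $c$, we put $\mathcal E_c(f)=\sum_{xy\in E} c_{xy}(f_x-f_y)^2$. For a function $W\ge0$, we write $\mathcal E^W$ for the energy with weights $W_xW_y$, and we call $\|W\|^2=\sum_xW_x^2$ the *mass* of $W$.

The *gap* of $S$ is the second smallest eigenvalue of $L_S$. Equivalently, it is the largest $\lambda$ such that $\mathcal E_S(f)\ge\lambda\min_a\sum_{x\in S}(f_x-a)^2$ for all $f$. A single vertex has infinite gap.

Running times refer to exact real arithmetic. Elementary functions, uniform random numbers and eigendecompositions of symmetric matrices count as basic operations. We do not analyze bit complexity, and we have not tried to optimize the exponents of $\varepsilon$, $\Delta$ or $\ln\ln n$.

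**Theorem 1.** *Let $G$ have $n\ge16$ vertices and maximum degree at most $\Delta$, and let $0<\varepsilon<1$. Then $V$ has a partition in which at most $\varepsilon n$ edges join different parts, and every part has gap at least*

$$\lambda=\frac{c\,\varepsilon^{10}}{\Delta^{12}\,\ln n\,(\ln\ln n)^{7}},\tag{1}$$

*where $c>0$ is an absolute constant. A randomized algorithm finds such a partition in expected polynomial time in the above model.*

## 3 Related Work

Decompositions into expanders appear in the work of Goldreich and Ron [11] on bounded degree graphs. Kannan, Vempala and Vetta [12] introduced them as a clustering objective and analyzed recursive spectral partitioning. The spectral form is used by Spielman and Teng [19] and by Trevisan [20]. Saranurak and Wang [18] gave a fast construction based on pruning. Bansal, Jambulapati and Saranurak [5] recently reached expansion $1/\log^{1+o(1)}n$ in polynomial time, for both cuts and flows. Through Cheeger's inequality, none of these results gives a gap above order $1/\log^2n$. We know of no better published bound, even for bounded degrees.

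The hypercube shows that expansion $1/\log n$ cannot be improved in general [1]. Moshkovitz and Shapira [14] gave bounded degree examples that show this up to powers of $\log\log n$. Oveis Gharan and Trevisan [15] obtain expanding clusters under assumptions on higher eigenvalues. We make no such assumption.

Several of our ingredients are borrowed.

- The formula for the cost of a soft split is the ground state, or IMS, localization identity [7].
- Refining a measure gradually is in the spirit of Eldan's stochastic localization [10].
- Adding energies first and taking a square root last is the idea behind spherical cubes [13, 4].
- Chopping trees and sparsifying the quotient graph is how ultra-sparsifiers are built in [19].
- Lemma 11 is a form of the little Grothendieck theorem [17], proved by filtering as in robust estimation [9].
- Lemma 12 is a spectral counterpart of the pruning step in [18].

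## 4 Algorithm

### 4.1 Algorithm Sketch

It is enough to find one *cluster*, meaning a nonempty set $U$ with $|\partial U|\le8\varepsilon|U|$ and gap at least $\lambda$. Section 4.3 removes clusters one at a time.

We begin with the constant function $1$ and split it repeatedly along second eigenvectors. If the eigenvalue is below $\gamma$, a split spends $O(\gamma)$ energy per unit of entropy removed. There are only $O(\ln n)$ units of entropy per vertex, so $\gamma$ can be almost as large as $1/\ln n$. Between splits we narrow the range of the weights. We do this on a binary schedule, so that the energy of each split is amplified only $O(\ln\ln n)$ times. Lemmas 5 to 7 produce a weighted cluster $\Psi$ in this way.

Next we take a high level set $H$ of $\Psi$ with small boundary (Lemma 8). The set $H$ may be badly connected, since the gap of $\Psi$ can rely on a much larger region of small weight. Lemmas 9 and 10 replace that region by paths that add at most $\varepsilon|H|/\Delta$ vertices. Lemmas 11 and 12 are the clean-up phase.

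### 4.2 Proof

We first recall three known results.

**Fact 2.** (Cheeger's inequality; see [2, 12])

*(a) If $f\ge0$ is nonzero, some nonempty level set $A=\{f>t\}$ with $t\ge0$ has $|\partial A|\le|A|\sqrt{2\Delta\,\mathcal E(f)/\|f\|^2}$.*

*(b) Suppose a graph with edge weights $c$ and positive vertex weights $w$ has second eigenvalue less than $\gamma$. Then there is a nonzero $f\ge0$ whose support carries at most half of $w$, with $\mathcal E_c(f)\le\gamma\sum_x w_xf_x^2$.*

*(c) A graph with $N\ge2$ vertices and maximum degree at most $\Delta$ can be partitioned in polynomial time, cutting at most $\varepsilon N$ edges, into parts of gap at least $\varepsilon^2/(2\Delta\log_2^2N)$.*

In (b), $f$ is the positive or the negative part of the second eigenvector. For (c), apply (b) and (a) recursively and charge each cut to its smaller side.

**Fact 3.** *For every $W\ge0$ and every $\phi$,*

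$$\mathcal E(W\phi)=\mathcal E^W(\phi)+\sum_x\phi_x^2\,W_x(LW)_x.\tag{2}$$

This is checked by expanding the contribution of each edge.

**Lemma 4.** (Batson, Spielman, Srivastava [6]) *Given edge weights $c\ge0$ on a graph with $N$ vertices, one can find in polynomial time weights $\tilde c\ge0$, supported on at most $4N$ of its edges, with $\mathcal E_c\le\mathcal E_{\tilde c}\le9\mathcal E_c$.*

For the rest of this subsection, $G$ has at most $n$ vertices, $\varepsilon\le1/100$, and $\Delta/\varepsilon\le\sqrt{\ln n}$. Put $\ell=\ln\ln n$. For a small absolute constant $c_0\le 1/8$, define

$$\theta=\frac{c_0\varepsilon^2}{\Delta\ell},\qquad J=\lceil\log_2(12(1+\ln n))\rceil,\qquad\kappa=\frac{\theta}{2\Delta J},\qquad K=\frac{\pi}{2\sqrt\kappa},$$

$$\gamma=\frac{\theta}{96\cdot2^J},\qquad\tau=\frac{\theta}{48\Delta(4e^{4K})^J},\qquad\rho=\frac{\gamma}{1+\log_2(1/\tau)},\qquad b=\Big\lceil\log_2\frac{16}{\rho}\Big\rceil .$$

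We have $1/\rho\le(c_0^{-1}\ln n)^{O(1)}$, so $b=O(\ell+\ln(1/c_0))$. We can therefore fix $c_0$ so that

$$32\Delta\theta b\le\varepsilon^2.\tag{3}$$

Then $\gamma=\Theta(\varepsilon^2/(\Delta\ell\ln n))$, $\ln(1/\rho)=O(\ell)$ and $\ln(1/\tau)=O(\ell^2\Delta/\varepsilon)$. Finally put

$$r=\lceil C_1\ell^2(\Delta/\varepsilon)^3\rceil,\qquad k=\lceil85r\Delta/\varepsilon\rceil .$$

For a large enough absolute constant $C_1$,

$$\tau^2\exp\Big(\frac{r\varepsilon^2}{8\Delta^2}\Big)\ge\frac{2k}{\rho}\qquad\text{and}\qquad k\le\Delta^{r+1}.\tag{4}$$

We call a function $\Psi\ge0$ with $\max\Psi=1$ **stable** if the following hold.

- **(S1)** Every nonzero value of $\Psi$ is at least $\tau$.
- **(S2)** $L\Psi\le2\theta\Psi$ at every vertex.
- **(S3)** $\sum_{x:\Psi_x>1/2}\Psi_x^2\ge\rho\|\Psi\|^2$.
- **(S4)** $\mathcal E^\Psi(f)\ge\gamma\min_a\sum_x\Psi_x^2(f_x-a)^2$ for all $f$.

Our first goal is to find a stable function. A *refinement* of a nonzero $W\ge0$ is a finite family $\mathcal F$ of nonzero, nonnegative functions with $\sum_{\Psi\in\mathcal F}\Psi^2\le W^2$ pointwise. Each member is marked *active* or *finished*, and a finished member comes with a stable function attached. We write

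$$\mathrm{cost}=\sum_{\Psi\in\mathcal F}\mathcal E(\Psi)-\mathcal E(W),\qquad\mathrm{loss}=\|W\|^2-\sum_{\Psi\in\mathcal F}\|\Psi\|^2,$$

and $\mathrm{act}$ for the total mass of the active members. We also use

$$\mathrm{box}(W)=|\operatorname{supp}W|\cdot\|W\|_\infty^2,\qquad h(W)=\sum_xW_x^2\Big(1+\ln\frac1{p_W(x)}\Big),$$

where $p_W=W^2/\|W\|^2$, and $h(0)=0$. The bracket in $h$ is at least $1$. Distributing $W_x^2$ among the members and the remainder shows that every refinement satisfies

$$h(W)-\sum_{\Psi\in\mathcal F}h(\Psi)\ \ge\ \mathrm{loss}+\sum_{\Psi\in\mathcal F}\|\Psi\|^2\,\mathrm{KL}(p_\Psi\|p_W)\ \ge\ 0.\tag{5}$$

The next lemma describes one round of soft partitioning.

**Lemma 5.** *Every nonzero $W\ge0$ has a refinement, computable in polynomial time, with*

$$\mathrm{cost}+\theta\,\mathrm{loss}\le3\gamma\|W\|^2+3\Delta\tau\,\mathrm{box}(W),\qquad\sum_{\Psi\in\mathcal F}h(\Psi)+\tfrac13\mathrm{act}\le h(W).$$

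*Proof.* We use the following procedure, called **Split**. Start with $\Psi=W$. While $\|\Psi\|^2>\|W\|^2/2$, apply the first of these rules that applies.

1. If $0<\Psi_x<\tau\|W\|_\infty$ for some $x$, set $\Psi_x=0$.
2. If $(L\Psi)_x>2\theta\Psi_x$ for some $x$, multiply $\Psi_x$ by $1-\theta/\Delta$.
3. Let $m=\max\Psi$. If the vertices with $\Psi_x>m/2$ carry less than a $\rho$ fraction of the mass, replace $\Psi$ by $\min(\Psi,m/2)$.
4. If the inequality in (S4) fails, take $f$ from Fact 2(b), applied on $\operatorname{supp}\Psi$ with edge weights $\Psi_x\Psi_y$ and vertex weights $\Psi_x^2$. Scale it so that $\max f=1/\sqrt2$. Set $\Psi f$ aside, and replace $\Psi$ by $\Psi\sqrt{1-f^2}$.

If no rule applies, then $\Psi/\max\Psi$ is stable. In that case we return $W$ itself as the only member, marked finished, and both inequalities are trivial. Otherwise the loop ends. We then return the functions set aside and the final $\Psi$, if nonzero, all marked active.

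We bound the contribution of each rule to $\mathrm{cost}+\theta\,\mathrm{loss}$.

Rule 1 contributes at most $2\Delta\Psi_x\|W\|_\infty+\theta\Psi_x^2\le3\Delta\tau\|W\|_\infty^2$. It applies at most once to each vertex of $\operatorname{supp}W$.

Rule 2 lowers $\Psi_x$ by $s=\theta\Psi_x/\Delta$. The energy changes by at most $-2s(L\Psi)_x+\Delta s^2\le-3\theta s\Psi_x$, and the mass drops by at most $2s\Psi_x$. So the contribution is negative.

Rule 3 does not increase the energy, and it loses mass at most $\rho\|W\|^2$. It halves the maximum, so it applies at most $1+\log_2(1/\tau)$ times. Its total contribution is at most $\gamma\|W\|^2$.

Rule 4 loses no mass. By (2) it increases the total energy by

$$\mathcal E^\Psi(f)+\mathcal E^\Psi\big(\sqrt{1-f^2}\big)\le2\mathcal E^\Psi(f)\le2\gamma\|\Psi f\|^2,$$

because $t\mapsto\sqrt{1-t^2}$ is $1$-Lipschitz on $[0,1/\sqrt2]$. Its total contribution is at most $2\gamma\|W\|^2$. This proves the first inequality.

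For the second, apply (5) to each step. In Rule 4 we have $\mathrm{KL}(p_{\Psi f}\|p_\Psi)\ge\ln2$, since $p_\Psi(\operatorname{supp}f)\le1/2$. So every step lowers the total of $h$ by at least $\ln2$ times the drop in $\|\Psi\|^2$. The overall decrease is at least $\frac{\ln2}{2}\|W\|^2\ge\frac13\mathrm{act}$.

Finally, Rules 2 and 4 each lower $\|\Psi\|^2$ by at least $\theta\tau^2\|W\|_\infty^2/\Delta$. So there are $O(n\Delta/(\theta\tau^2))$ steps. This is polynomial, because $\ln(1/\tau)=O(\ell^2\sqrt{\ln n})$. □

The term $\mathrm{box}(W)$ is small only if the range of $W$ is under control. We now chain $2^J$ rounds while keeping that control.

**Lemma 6.** *For $0\le j\le J$, put*

$$\theta_j=\theta-j\kappa\Delta,\qquad\gamma_j=3\gamma(2+\kappa)^j,\qquad\eta_j=3\Delta\tau(4e^{4K})^j .$$

*Every nonzero $W\ge0$ has a refinement* **Refine**$(W,j)$ *with*

$$\mathrm{cost}+\theta_j\,\mathrm{loss}\le\gamma_j\|W\|^2+\eta_j\,\mathrm{box}(W),\tag{6}$$

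$$\sum_{\Psi\in\mathcal F}h(\Psi)+\tfrac{2^j}{3}\,\mathrm{act}\le h(W).\tag{7}$$

*Proof.* The case $j=0$ is Lemma 5. For $i\in\mathbb Z$ and $a>0$, define

$$\chi_i(a)=\cos\Big(\frac\pi2\Big(\frac{\ln a}{K}-i\Big)\Big)\quad\text{if }\Big|\frac{\ln a}K-i\Big|<1,$$

and put $\chi_i(a)=0$ otherwise, and at $a=0$. For $a>0$, the vector $(\chi_i(a))_i$ has unit length and moves with speed $\pi/(2Ka)$. Hence the curve $a\mapsto(a\chi_i(a))_i$ has speed $\sqrt{1+\kappa}$, and

$$\sum_i\big(a\chi_i(a)-a'\chi_i(a')\big)^2\le(1+\kappa)(a-a')^2\qquad(a,a'\ge0).\tag{8}$$

We construct **Refine**$(W,j+1)$ in three stages. Finished members are left alone.

1. Compute $\mathcal F_1=$ **Refine**$(W,j)$. Write each member as $W\psi$, with $\psi=0$ outside $\operatorname{supp}W$.
2. Replace each active member $W\psi$ by its *windows*, the nonzero functions among $W\psi\,\chi_i(\psi)$ for $i\in\mathbb Z$.
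3. Replace each window $\Phi$ by **Refine**$(\Phi,j)$.

Let $\mathrm{cost}_1$ and $\mathrm{loss}_1$ refer to $\mathcal F_1$. Stage 2 loses no mass. By (2) and (8), it adds energy at most $\kappa\sum_{\mathcal F_1}\mathcal E^W(\psi)$. Using (2) again, together with $LW\le\Delta W$, we get

$$\sum_{\mathcal F_1}\mathcal E^W(\psi)=\mathrm{cost}_1+\sum_x\Big(1-\sum_{\mathcal F_1}\psi_x^2\Big)W_x(LW)_x\le\mathrm{cost}_1+\Delta\,\mathrm{loss}_1 .$$

The energy that $W$ already had does not appear in this bound. This is why we take windows of the ratio $\psi$. The first two stages therefore contribute to $\mathrm{cost}+\theta_{j+1}\mathrm{loss}$ at most

$$(1+\kappa)\,\mathrm{cost}_1+\theta_j\,\mathrm{loss}_1\le(1+\kappa)\big(\gamma_j\|W\|^2+\eta_j\,\mathrm{box}(W)\big).$$

On the support of a window $\Phi$, the values of $\psi$ are within a factor $e^{2K}$ of each other. So

$$\mathrm{box}(\Phi)\le e^{4K}\|W\|_\infty^2\sum_{x\in\operatorname{supp}\Phi}\psi_x^2 .$$

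A vertex lies in at most two windows of each member, and $\sum_{\mathcal F_1}\psi_x^2\le1$. Thus $\sum_\Phi\mathrm{box}(\Phi)\le2e^{4K}\mathrm{box}(W)$. By induction, stage 3 contributes at most $\gamma_j\|W\|^2+2e^{4K}\eta_j\,\mathrm{box}(W)$. Adding the two contributions gives (6).

Stages 1 and 3 each lower the total of $h$ by at least $2^j/3$ times the final active mass. By (5), stage 2 does not raise it. This gives (7). □

**Lemma 7.** *$G$ has a stable function, and one can be found in expected polynomial time.*

*Proof.* Consider **Refine**$(\mathbf1,J)$. We have $\theta_J=\theta/2$, $\gamma_J\le\theta/16$ and $\eta_J=\theta/16$. The cost is nonnegative because $\mathcal E(\mathbf 1)=0$. So (6) gives $\mathrm{loss}\le|V|/4$. Since $h(\mathbf 1)\le|V|(1+\ln n)$, (7) gives $\mathrm{act}\le|V|/4$. The finished members therefore have mass at least $|V|/2$.

To find one, we follow a single branch of the recursion. Whenever **Split** or stage 2 turns a function $\Phi$ into a family, keep the member $\Psi$ with probability $\|\Psi\|^2/\|\Phi\|^2$, and give up with the remaining probability. The treatment of a member depends only on its ancestors. So each final member is reached with probability equal to its mass divided by $|V|$. A run calls **Split** at most $2^J=O(\ln n)$ times, and succeeds with probability at least $1/2$. □

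Fix a stable $\Psi$, and put $\Omega=\operatorname{supp}\Psi$ and $M=\|\Psi\|^2$. We now turn $\Psi$ into a cluster.

Call a nonempty set $A$ a *pocket* if $|A|\le\Delta^{r+1}$ and $|\partial A|\le2\varepsilon|A|$. A pocket is so small that Fact 2(c) finds a cluster inside it, as we check in Section 4.3. Until then we assume that $G$ has no pocket.

**Lemma 8.** *(a) For every $x\in\Omega$, the ball $B$ of radius $r$ about $x$ has $\sum_{y\in B}\Psi_y^2\ge2k/\rho$.*

*(b) There is a set $H\subseteq\{\Psi>1/4\}$ with $|H|\ge\rho M/2$ and $|\partial H|\le2\varepsilon|H|$, such that every component of $G[H]$ has at least $k$ vertices.*

*Proof.* (a) The ball has at most $\Delta^{r+1}$ vertices. The principal submatrix of $L$ on $B$ has least eigenvalue at least $\varepsilon^2/(2\Delta)$, since otherwise Fact 2(a) would give a pocket.

Let $P=I-L/(2\Delta)$ and $\delta=\varepsilon^2/(8\Delta^2)$. The matrix $P$ is nonnegative and positive semidefinite, and its submatrix on $B$ has norm at most $1-2\delta$. Walks of length $r$ from $x$ stay in $B$. So $P^r\mathbf 1_x$ is supported on $B$ and has norm at most $(1-2\delta)^r$. By (S2), $P\Psi\ge(1-\theta/\Delta)\Psi\ge(1-\delta)\Psi$. With (S1) this gives

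$$(1-\delta)^r\tau\le\langle P^r\mathbf 1_x,\Psi\rangle\le(1-2\delta)^r\,\|\Psi\mathbf 1_B\| .$$

Hence $\|\Psi\mathbf 1_B\|^2\ge\tau^2(1+\delta)^{2r}\ge\tau^2e^{\delta r}$, and (4) applies.

(b) Let $v(s)=|\{\Psi>s\}|$. Then $v(1/4)\le16M$, and $v(1/2)\ge\rho M$ by (S3). Divide $[1/4,1/2]$ into $b$ intervals of length $\sigma=1/(4b)$. One of them, $[s,s+\sigma]$, has $v(s)\le2v(s+\sigma)$.

Put $\phi=\min((\Psi-s)_+,\sigma)$. On every edge, $(\phi_x-\phi_y)^2\le(\phi_x-\phi_y)(\Psi_x-\Psi_y)$. So (S2) gives $\mathcal E(\phi)\le\langle\phi,L\Psi\rangle\le2\theta\sigma v(s)$. At most $\Delta v(s)$ edges meet the support of $\phi$. By Cauchy–Schwarz and (3),

$$\frac1\sigma\int_s^{s+\sigma}|\partial\{\Psi>t\}|\,dt=\frac1\sigma\sum_{xy\in E}|\phi_x-\phi_y|\le v(s)\sqrt{8\Delta\theta b}\le\varepsilon\,v(s+\sigma).$$

Thus some level set $H'$ in this range has $|\partial H'|\le\varepsilon|H'|$ and $|H'|\ge\rho M$. Its components with fewer than $k$ vertices are not pockets, so together they hold at most half of $H'$. Deleting them gives $H$. □

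The weights $\Psi_x\Psi_y$ connect $H$ well, but their total may be far larger than $|H|$. We reduce the total by letting heat flow out of $H$.

**Lemma 9.** *There are weights $0\le c_e\le3$ on the edges of $G[\Omega]$, with $\sum_ec_e\le2\Delta|H|$, such that for every $f:\Omega\to\mathbb R$,*

$$\Big(\sum_{x\in H}|f_x-\bar f|\Big)^2\le O\Big(\frac{\ell^2}{\gamma}\Big)\,|H|\,\mathcal E_c(f),\qquad\text{where }\ \bar f=\frac1M\sum_x\Psi_x^2f_x .$$

*Proof.* Put $w=\Psi^2$, and use the inner product weighted by $w$. Let $\Lambda=M/w(H)$, so that $1\le\Lambda\le32/\rho$. Let $T=(1+\ln\Lambda)/\gamma$. Let $g=g^{(t)}$ solve

$$w_x\,\partial_tg_x=-\sum_{y\sim x}\Psi_x\Psi_y(g_x-g_y)\quad(x\in\Omega),\qquad g^{(0)}=\mathbf 1_H .$$

The sum $\sum_x w_xg_x$ stays equal to $w(H)$. By (S4) the graph $G[\Omega]$ is connected, so $0<g\le1$ for $t>0$.

The quantity $\sum_x w_xg_x\ln g_x$ starts at $0$, and by Jensen's inequality it never falls below $-w(H)\ln\Lambda$. Its derivative is $-\sum_{xy}\Psi_x\Psi_y(g_x-g_y)(\ln g_x-\ln g_y)$. Since $(a-a')(\ln a-\ln a')\ge2(a-a')^2/(a+a')$, we get

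$$\int_0^T\sum_{xy}\Psi_x\Psi_y\frac{(g_x-g_y)^2}{g_x+g_y}\,dt\le\frac12w(H)\ln\Lambda.\tag{9}$$

Define

$$c_{xy}=\Psi_x\Psi_y\Big(\frac1\Lambda+\frac1T\int_0^T(g_x+g_y)\,dt\Big)\le3 .$$

The terms with $1/\Lambda$ add up to at most $\Delta w(H)/2$. For the others, write $g_x+g_y=2\sqrt{g_xg_y}+(\sqrt{g_x}-\sqrt{g_y})^2$. This gives

$$\Psi_x\Psi_y(g_x+g_y)\le w_xg_x+w_yg_y+\Psi_x\Psi_y\frac{(g_x-g_y)^2}{g_x+g_y}.$$

By (9), these terms add up to at most $(\Delta+\frac12)w(H)$. So $\sum_e c_e\le2\Delta|H|$.

Now let $\phi=|f-\bar f|$. Then

$$\langle\phi,\mathbf 1_H\rangle_w=\langle\phi,g^{(T)}\rangle_w+\int_0^T\sum_{xy}\Psi_x\Psi_y(\phi_x-\phi_y)(g_x-g_y)\,dt .$$

By Cauchy–Schwarz and (9), the integral is at most

$$\sqrt{T\mathcal E_c(f)}\,\sqrt{w(H)\ln\Lambda}\le(1+\ln\Lambda)\sqrt{w(H)\,\mathcal E_c(f)/\gamma}.$$

By (S4), $\|\phi\|_w^2\le\mathcal E^\Psi(f)/\gamma\le\Lambda\mathcal E_c(f)/\gamma$. The mean of $g$ is $1/\Lambda$, so (S4) also gives

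$$\|g^{(T)}\|_w\le\sqrt M/\Lambda+e^{-\gamma T}\sqrt{w(H)}\le2\sqrt{w(H)/\Lambda}.$$

Altogether $\langle\phi,\mathbf 1_H\rangle_w\le(3+\ln\Lambda)\sqrt{w(H)\mathcal E_c(f)/\gamma}$. The lemma follows, because $1/16\le w\le1$ on $H$ and $\ln\Lambda=O(\ell)$. □

We can now replace the weights by an induced subgraph that is barely larger than $H$.

**Lemma 10.** *There are a set $S\supseteq H$ with $|S\setminus H|\le\varepsilon|H|/\Delta$, a linear functional $a$, and a number $\lambda_0\le\gamma$ with $\lambda_0=\Theta(\gamma/(\Delta^3k^2\ell^2))$, such that for every $f:S\to\mathbb R$,*

$$\Big(\sum_{x\in H}|f_x-a(f)|\Big)^2\le\frac{|H|}{\lambda_0}\,\mathcal E_S(f).\tag{10}$$

*Proof.* Consider a rooted tree with degrees at most $\Delta$ and vertex weights in $[0,1]$. It can be chopped into rooted subtrees of weight at most $2\Delta k$, all but at most one of which have weight at least $k$. To do so, repeatedly detach a lowest subtree of weight at least $k$. We chop two forests in this way.

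*Inner trees.* Chop a spanning forest of $G[H]$, with unit weights. Every component has at least $k$ vertices, so we get at most $2|H|/k$ trees.

*Outer trees.* Let $Z\subseteq\Omega$ be a maximal set whose pairwise distances in $G$ exceed $2r$. The balls of radius $r$ about $Z$ are disjoint, so Lemma 8 gives $|Z|\le\rho M/(2k)\le|H|/k$. A breadth first forest grown from $Z$ to depth $2r$ covers $\Omega$. Give each vertex $x$ the weight $\frac1{3\Delta}\sum_{e\ni x}c_e\le1$. The total weight is at most $\frac43|H|$. Chopping this forest gives at most $3|H|/k$ trees, each of depth at most $2r$.

Assign each $x\in H$ to its inner tree, and each $x\in\Omega\setminus H$ to its outer tree. This divides $\Omega$ into $N\le5|H|/k$ groups. Let $z(x)$ be the root of the tree of $x$, and let $Q_x$ be the tree path from $x$ to $z(x)$. The edges leaving any group have $c$-weight at most $6\Delta^2k$.

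Contract the groups and apply Lemma 4. Represent each selected edge by an edge of $G[\Omega]$ between the same two groups. This gives weights $\tilde c$ on at most $4N$ edges, with $\mathcal E_c\le\mathcal E_{\tilde c}\le9\mathcal E_c$ for functions that are constant on groups. Taking the indicator of a group shows that the edges leaving it have $\tilde c$-weight at most $54\Delta^2k$.

Let $S$ consist of $H$, the roots of all groups, and the paths $Q_x$ for all endpoints $x$ of selected edges. Paths in inner trees lie in $H$. Therefore

$$|S\setminus H|\le N+8N\cdot2r\le85r|H|/k\le\varepsilon|H|/\Delta .$$

Given $f$ on $S$, define $\hat f_x=f_{z(x)}$ on $\Omega$. A selected edge $xy$, together with $Q_x$ and $Q_y$, is a walk in $G[S]$ from $z(x)$ to $z(y)$ of length at most $4\Delta k$. An edge of $G[S]$ can occur in these walks as a selected edge, as an edge of one inner tree, or as an edge of one outer tree. So it carries total $\tilde c$-weight at most $162\Delta^2k$. Cauchy–Schwarz along the walks gives

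$$\mathcal E_c(\hat f)\le\mathcal E_{\tilde c}(\hat f)\le648\Delta^3k^2\,\mathcal E_S(f).$$

Inner trees have at most $2\Delta k$ vertices, so in the same way

$$\sum_{x\in H}(f_x-\hat f_x)^2\le(2\Delta k)^2\,\mathcal E_S(f).$$

Let $a(f)$ be the mean of $\hat f$ with weights $\Psi^2$. Lemma 9 applied to $\hat f$, together with the triangle inequality, gives (10). □

It remains to clean up $S$. First we turn (10) into a bound on squares, at the price of ignoring a tenth of $H$.

**Lemma 11.** *There is $H_0\subseteq H$ with $|H\setminus H_0|\le|H|/10$ such that for every $f:S\to\mathbb R$,*

$$\sum_{x\in H_0}(f_x-a(f))^2\le\frac{64}{\lambda_0}\,\mathcal E_S(f).\tag{11}$$

*Proof.* Write $(Rf)_x=f_x-a(f)$. Start with $\omega=1$ on $H$. Suppose some $f$ has $\sum_x\omega_x(Rf)_x^2>32\mathcal E_S(f)/\lambda_0$. Scale it so that the maximum of $|Rf|$ on $\operatorname{supp}\omega$ is $1$, replace $\omega_x$ by $\omega_x(1-(Rf)_x^2)$, and repeat. Each step creates a new zero of $\omega$, so there are at most $|H|$ steps.

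Let $f_1,f_2,\dots$ be the functions used, and let $m=\sum_x(1-\omega_x)$ at the end. Then $\sum_i\mathcal E_S(f_i)\le\lambda_0m/32$. Put $F=\sum_i\xi_if_i$, where the $\xi_i$ are independent standard Gaussians. For each $x\in H$,

$$1-\omega_x\le\min\Big(1,\sum_i(Rf_i)_x^2\Big)\le\Big(\sum_i(Rf_i)_x^2\Big)^{1/2}=\sqrt{\pi/2}\;\mathbf E|(RF)_x| .$$

Sum over $x$, apply (10) to $F$, and use $\mathbf E\,\mathcal E_S(F)=\sum_i\mathcal E_S(f_i)$. We get $m\le\sqrt{\pi|H|m/64}$, so $m\le|H|/20$. Take $H_0=\{\omega\ge1/2\}$. □

**Lemma 12.** *There is a nonempty $U\subseteq S$ with $|\partial U|\le8\varepsilon|U|$ whose gap is at least $\lambda_0/10^6$.*

*Proof.* Put $\mu=\lambda_0/8192$. For $A\subseteq H_0$ and $u:S\to\mathbb R$, let

$$\Gamma(A,u)=\mathcal E_S(u)+\mu\|u-\mathbf 1_A\|^2+\frac\mu2|S\setminus A| .$$

For fixed $A$, the minimizer satisfies

$$L_Su=\mu(\mathbf 1_A-u),\qquad0\le u\le1.\tag{12}$$

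Start with $A=H_0$ and its minimizer. While some $x\in A$ has $u_x<1/4$, remove $x$ from $A$ and minimize again. The removal changes $\Gamma$ by $\mu(2u_x-\frac12)<0$. Since $|S\setminus H_0|\le|H|/9$, the final pair has

$$\Gamma(A,u)\le\Gamma(H_0,\mathbf 1)=\tfrac32\mu|S\setminus H_0|\le\mu|H|/6 .$$

Thus $|A|\ge\frac23|H|$ and $\mathcal E_S(u)\le\mu|H|/6$. Also $u\ge1/4$ on $A$.

By averaging, there is $t\in[1/16,1/8]$ such that the number of edges between $U=\{u>t\}$ and $S\setminus U$ is at most

$$16\sqrt{\Delta|S|\,\mathcal E_S(u)/2}\le7\sqrt{\Delta\mu}\,|H|\le\varepsilon|H| .$$

We have $|\partial S|\le|\partial H|+\Delta|S\setminus H|\le3\varepsilon|H|$, and $U\supseteq A$. Hence $|\partial U|\le4\varepsilon|H|\le8\varepsilon|U|$.

We now bound the gap. Let $\psi=(u-t)_+$. Then $\psi\le1$ everywhere and $\psi\ge1/8$ on $A$. On $U$ we have $L_S\psi\le L_Su\le\mu\mathbf 1_A$. Given $f$ on $U$, add a constant so that $\sum_Af\psi=0$, and extend $f\psi$ by zero to $S$. Identity (2) in $G[S]$ gives

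$$\mathcal E_S(f\psi)\le\mathcal E_U(f)+\mu\sum_Af^2 .$$

Since $f\psi$ has mean zero on $A\subseteq H_0$, (11) gives

$$\sum_Af^2\le64\sum_A(f\psi)^2\le\frac{4096}{\lambda_0}\mathcal E_S(f\psi)\le\frac{\mathcal E_U(f)}{2\mu}+\frac12\sum_Af^2 .$$

So $\sum_Af^2\le\mathcal E_U(f)/\mu$.

For the rest of $U$, put $g=2-u$, which takes values in $[1,2]$. The function $g$ increases along every edge from $U$ to $S\setminus U$. So on $U$ we have $L_Ug\ge L_Sg=\mu(u-\mathbf 1_A)$, by (12). Identity (2) in $G[U]$, with $W=g$ and $\phi=f/g$, gives

$$\mathcal E_U(f)\ge\sum_Uf^2\,\frac{L_Ug}{g}\ge\frac\mu{32}\sum_{U\setminus A}f^2-\mu\sum_Af^2 .$$

Therefore $\sum_Uf^2\le65\,\mathcal E_U(f)/\mu$, and the gap is at least $\mu/65\ge\lambda_0/10^6$. □

### 4.3 Final Algorithm

The absence of pockets was used only in Lemma 8, for the balls of radius $r$ and for the small components of $H'$. The algorithm tests both directly.

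**Algorithm 1: Cluster**$(G,\varepsilon)$

1. Replace $\varepsilon$ by $\varepsilon/100$. If $\Delta/\varepsilon>\sqrt{\ln n}$, return the partition of Fact 2(c).
2. While vertices remain, call **Find-Cluster** on the graph they induce. Output the set it returns and delete that set. All parameters are computed from the original $n$.

**Algorithm 2: Find-Cluster**$(G)$

1. **Soft partitioning.** Follow random branches of **Refine**$(\mathbf 1,J)$ until a stable $\Psi$ is found.
2. **Threshold.** Test the least eigenvalue of each ball of radius $r$, and compute $H$ as in Lemma 8. If either step reveals a pocket, partition it by Fact 2(c) and return the part $U$ that minimizes $|\partial U|/|U|$.
3. **Connect.** Compute the weights of Lemma 9 and the set $S$ of Lemma 10.
4. **Cleanup.** Compute $H_0$ as in Lemma 11, and return the set $U$ of Lemma 12.

*Proof of Theorem 1.* Rescaling $\varepsilon$ changes only the constant in (1). If $\Delta/\varepsilon>\sqrt{\ln n}$, Fact 2(c) gives a gap of at least a constant times $\varepsilon^4/(\Delta^3\ln n)$, which suffices. Otherwise we claim that **Find-Cluster** returns a cluster.

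Suppose it finds a pocket $A$. The boundaries of the parts of $A$ add up to at most $|\partial A|+2\varepsilon|A|\le4\varepsilon|A|$. So the returned part has $|\partial U|\le4\varepsilon|U|$. Its gap is at least

$$\frac{\varepsilon^2}{2\Delta(r+1)^2\log_2^2\Delta},$$

which is at least a constant times $\varepsilon^8/(\Delta^9\ell^4)$, and hence at least $\lambda$.

If it finds no pocket, Lemma 12 applies. Since $k=O(\ell^2(\Delta/\varepsilon)^4)$, the gap is at least a constant times

$$\frac{\varepsilon^2}{\Delta\ell\ln n}\cdot\frac{1}{\Delta^3\ell^2}\cdot\frac{\varepsilon^8}{\Delta^8\ell^4}=\frac{\varepsilon^{10}}{\Delta^{12}\ell^7\ln n}.$$

This proves the claim. Every edge between two parts lies in the boundary of the part removed first, taken in the graph remaining at that time. So at most $8\varepsilon n$ edges are cut, which is within the original budget. There are at most $n$ calls, and each takes expected polynomial time. □

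## 5 Unbounded degree graphs

When degrees are large, adding a path to a cluster cuts all the other edges at its vertices. We avoid this cost by letting a cluster use an edge without owning its endpoints. The *normalized gap* of a graph is the second smallest eigenvalue of its normalized Laplacian.

**Theorem 13.** *Let $G$ be any simple graph with $m\ge8$ edges, and let $0<\varepsilon<1$. There are edge-disjoint subgraphs $G_1,G_2,\dots$ and disjoint vertex sets $V_1,V_2,\dots$ such that:*

- *each $G_i$ has normalized gap at least $c'\varepsilon^{10}/(\ln(2m)(\ln\ln(2m))^7)$, where $c'>0$ is absolute;*
- *all but at most $\varepsilon m$ edges belong to some $G_i$ and have both ends in $V_i$.*

*Proof.* We use the standard reduction of degrees by expanders [16]. For an absolute constant $d_0$, there are graphs of every size with degrees at most $d_0$ in which each set $A$ of at most half the vertices has $|\partial A|\ge|A|$ (see [3], and use complete graphs for small sizes). Replace each vertex $v$ by such a graph on $\deg(v)$ vertices, called the *cloud* of $v$. Attach the edges at $v$ to distinct vertices of its cloud. The resulting graph $G'$ has $2m$ vertices and degrees at most $d_0+1$.

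Consider any partition $S_1,S_2,\dots$ of $G'$ that cuts $q$ edges. Let $G_i$ be formed by the edges of $G$ that lie inside $S_i$. Let $V_i$ be the set of $v$ such that $S_i$ contains more than half of the cloud of $v$. Call an edge of $G$ *settled* if it belongs to some $G_i$ and has both ends in $V_i$.

Call a vertex of $G'$ *stray* if its part contains at most half of its cloud. By expansion, the number of stray vertices is at most twice the number of cut cloud edges. An unsettled edge is either cut or has a stray endpoint. Each vertex of $G'$ meets one edge of $G$, so

$$\text{at most }2q\text{ edges of }G\text{ are unsettled.}\tag{13}$$

Now take the partition given by Theorem 1 for $G'$ and $\varepsilon/4$, and let $\lambda$ be its gap bound. Then $q\le\varepsilon m/2$, and (13) gives the second claim. Discard the $G_i$ that have no edges.

For the first claim, let $f$ be a function on $V$, and lift it to a function that is constant on clouds. The part $S_i$ contains at least $\deg_{G_i}(v)$ vertices of the cloud of $v$. So the gap of $S_i$ gives

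$$\sum_{uv\in E(G_i)}(f_u-f_v)^2\ge\lambda\min_a\sum_v\deg_{G_i}(v)(f_v-a)^2 .\qquad\square$$

## 6 Tightness

We adapt the hypercube example [1] to bounded degree. This shows that the power of $\ln n$ in Theorem 1 cannot be lowered.

**Theorem 14.** *For infinitely many $n$ there is a graph with $n$ vertices and degrees at most $d_0+1$ in which every partition cutting at most $n/8$ edges has a part of gap at most $16/\log_2n$.*

*Proof.* Let $G$ be the $D$-dimensional hypercube, and form $G'$ as in Section 5. It has $n=D2^D$ vertices, and $G$ has $n/2$ edges. By (13), at least $n/4$ of these edges are settled. Suppose that all parts have gap at least $\lambda>0$.

Fix a part $S_i$. Each of its vertices inherits a bit string from its cloud. Let $z$ be the coordinatewise majority of these strings. Let $p_j\le1/2$ be the fraction of $S_i$ that differs from $z$ in coordinate $j$.

The $j$th coordinate function has energy at least $\lambda|S_i|p_j/2$ in $S_i$. These energies add up to the number of hypercube edges inside $S_i$, which is at most $|S_i|/2$. Hence $\sum_jp_j\le1/\lambda$.

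A settled edge of $G_i$ in direction $j$ has an endpoint in $V_i$ that differs from $z$ in coordinate $j$. Each $v\in V_i$ accounts for more than $D/2$ vertices of $S_i$. So the number of settled edges of $G_i$ is at most

$$\sum_{v\in V_i}\operatorname{dist}(v,z)\le\frac2D|S_i|\sum_jp_j\le\frac{2|S_i|}{D\lambda}.$$

Summing over $i$ gives $n/4\le2n/(D\lambda)$. Thus $\lambda\le8/D\le16/\log_2n$. □

## 7 Conclusion

For bounded degree graphs and a small constant fraction of cut edges, the best gap that can always be guaranteed is $1/\log^{1+o(1)}n$. The squared logarithm in the classical analysis of recursive partitioning is therefore avoidable.

Three questions remain open. We do not know whether the power of $\log\log n$ can be removed. We do not know whether $\varepsilon^{10}$ can be improved to $\varepsilon^2$, which is the limit set by a long cycle. Finally, the paths of Lemma 10 are cheap only when their vertices have small degree, and we do not know whether Theorem 1 holds for induced subgraphs and the normalized gap without a degree bound.
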